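# A Worst-Case Memory Threshold at ε = 2ρ for Online Differentially Private Markov Chain Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A device that shares a Markov chain trajectory in real time can protect its user by publishing a nearby feasible trajectory instead. Benvenuti and Hale (2026) require $\epsilon$-differential privacy between all state sequences, feasible or not, that lie within distance $\rho$ in the shortest-path metric with edge weights $-\log P_{ij}$. Their mechanism stores no sensitive data between time steps. We show that this design has a sharp worst-case limit at $\epsilon=2\rho$.

Fix any ratio $\epsilon/\rho<2$. For a horizon $n$, a memory size $m=o(\log n)$, and a suitable $\rho$ of order $m+\log\log n$, we construct an ergodic chain on which every private, online, feasible mechanism with $m$ bits of secret memory has error at least $n^{1/2-o(1)}$. This holds for every initial distribution. On the same chain, from a fixed initial state, $m+1$ bits give error $O(\log n)$.

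The constant $2$ is exact. If $\epsilon/\rho>2$ and transitions between distinct states have probability bounded away from $1$, then a mechanism with no secret memory stays within $O(1)$ transitions of the sensitive state in expectation. If $\epsilon/\rho\le2$, then no amount of memory gives such a bound uniformly over chains, horizons, and $\rho$.

## 1 Introduction

Routes through a city, credit histories, and browsing sessions are often modeled as Markov chain trajectories, and they are often reported while they are still being generated. Benvenuti and Hale (2026) privatize such reports online. At each time their mechanism takes one feasible step, biased toward the current sensitive state. The bias and the privacy guarantee both use shortest paths under the weights $-\log P_{ij}$.

Their error bound contains constants that depend on the chain. One would prefer a bound that does not grow with the state space or the horizon. One would also like to keep a useful feature of their mechanism, which is that each sensitive state is discarded as soon as it has been used. Without privacy both goals are trivial, since the device can publish its input.

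In this paper we show that, with privacy, the outcome is governed by $\beta=\epsilon/\rho$. The table gives the optimal worst-case expected error, counted in transitions. The worst case is over times $t\le n$, over $\rho$ with $\beta$ fixed, and over ergodic chains whose transition probabilities are at most $1/2$.

| Secret memory | $\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| $o(\log n)$ bits | at least $n^{1/2-o(1)}$ | $\Omega(\log n)$ | $O(1)$, with zero bits |
| unlimited | $\Omega(\log n)$ | $\Omega(\log n)$ | $O(1)$ |

The threshold comes from a competition between two rates. If one state is adjacent to several alternatives, then privacy forces a wrong choice among them with probability about $e^{-\epsilon}$, and correcting that choice costs time. The same adjacency also creates a cycle, in which the sensitive trajectory loses time with probability about $e^{-2\rho}$. The private trajectory can keep up when the second rate exceeds the first.

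Our contributions are as follows.

- We construct chains on which every mechanism with $m$ secret bits has error $\Omega(\sqrt{ne^{-\epsilon}})$ during a constant fraction of the horizon. This requires $2^m\log n\lesssim\min\{e^\rho,e^{2\rho-\epsilon}\}$ and $e^\epsilon\log^2n\lesssim n$ (Theorem 1, Corollary 1).
- We show that one more bit gives error $O(\log n)$ on these chains, from a fixed initial state and for $\rho\le n/12$ (Theorem 2).
- We prove that, for the class in the table, uniformly bounded error is possible exactly when $\beta>2$ (Theorems 3 and 4).
- For every $\beta$, we give a chain on which the mechanism of Benvenuti and Hale has linear error (Proposition 1).

The chains in Theorems 1 and 4 have exponentially many states. Both proofs use the fact that the privacy definition covers infeasible input sequences.

### 1.1 Related work

The closest work is Benvenuti and Hale (2026), whose model we adopt. They build on Chen et al. (2023), who use Hamming adjacency. Both online mechanisms use zero bits of secret memory in our sense. Benvenuti, Rao, and Hale (2026) treat offline release. We are not aware of earlier lower bounds for online feasible release under the shortest-path adjacency relation.

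Memory lower bounds for private algorithms were proved by Dinur et al. (2023) under cryptographic assumptions. Epasto et al. (2026) proved unconditional ones for streaming statistics under user-level privacy. Those bounds involve far larger amounts of memory and data from many users. Ours concerns one trajectory, detects a single bit, and disappears above a critical privacy level.

Our construction is also related to pursuit with an imprecise sensor. Rote (2003) showed that bounded adversarial sensor error makes the distance to an adversarial target in the plane grow as $t^{1/3}$. Klein and Suri (2013) force repeated wrong turns by reporting a position between two branches, and our masks adapt that idea. Here, however, the target is random, the mechanism designs its own noise, and every state that causes confusion also slows the target.

We use the exponential drift method of Hajek (1982). The mechanism in Section 4, whose role is to show that the constant $2$ is exact, applies the intertwining construction of Rogers and Pitman (1981) and Diaconis and Fill (1990). Each of its steps is an exponential mechanism (McSherry and Talwar, 2007).

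### 1.2 Notation

Logarithms are natural unless a base is shown. The sensitive trajectory is $X_0,\dots,X_n$ and the private trajectory is $Y_0,\dots,Y_n$. We write $\mathbb P_x$ for probabilities on a fixed input $x$. Unsubscripted probabilities also average over the chain. The length of a word $w$ is $|w|$.

## 2 Background and Problem Statements

### 2.1 Markov Chains

A chain is a tuple $M=(\mathcal S,P,p_0)$ consisting of a finite state space, a transition matrix, and an initial distribution. All chains are public and ergodic, meaning irreducible and aperiodic.

Give each transition $i\to j$ the weight $-\log P_{ij}$. Let $G(i,j)$ be the least weight of a path from $i$ to $j$, and let $G_{sym}(i,j)=\max\{G(i,j),G(j,i)\}$. Let $h(i,j)$ be the least number of transitions on such a path.

We call $h(Y_t,X_t)$ the *error* at time $t$. If all transition probabilities are at most $1/2$, then $G\ge h\log2$. Theorems 1 and 4 therefore also bound the error $G(Y_t,X_t)$ studied by Benvenuti and Hale.

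### 2.2 Differential Privacy

**Definition 1** (Benvenuti and Hale, 2026). Sequences $x,x'\in\mathcal S^{n+1}$ are *adjacent* if $\sum_tG_{sym}(x_t,x'_t)\le\rho$. A mechanism is *$(\epsilon,\rho)$-private* if $\mathbb P_x(E)\le e^\epsilon\,\mathbb P_{x'}(E)$ for all adjacent $x,x'$ and all output events $E$.

Throughout, mechanisms are *online*: the law of $Y_0,\dots,Y_t$ depends only on $x_0,\dots,x_t$. They are also *feasible*: $p_0(Y_0)>0$ and $P_{Y_{t-1}Y_t}>0$ for all $t\geq1$.

**Definition 2** (Secret memory). A mechanism *uses $m$ secret bits* if it has a register $\xi_t\in\{0,1\}^m$, with $\xi_{-1}$ fixed, and at time $t$ it uses fresh randomness to draw
$$(Y_t,\xi_t)\sim\kappa_t(\,\cdot\mid Y_0,\dots,Y_{t-1},\ \xi_{t-1},\ x_t).$$

The kernels $\kappa_t$ are arbitrary. The mechanism thus has free access to the chain, the clock, the current sensitive state, and everything it has published. No privacy requirement is placed on the register.

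### 2.3 Problem Statements

**Problem 1.** Bound from below the error of all private mechanisms that use $m$ secret bits.

**Problem 2.** Decide whether this error is caused by the memory restriction.

**Problem 3.** Find the ratios $\beta=\epsilon/\rho$ for which the error can be bounded independently of the horizon, the size of the chain, and $\rho$.

**Problem 4.** Decide whether the existing mechanism attains such a bound.

Section 3 solves Problems 1 and 2. Sections 4 and 5 solve Problems 3 and 4. All proofs are in the appendices.

## 3 A Lower Bound for Bounded Secret Memory

Let $C$ be a sufficiently large absolute constant. Fix integers $n\ge3$ and $m\ge0$, and parameters $\epsilon,\rho>0$, such that
$$C\,2^m\log n\le\min\{e^{\rho},\,e^{2\rho-\epsilon}\}\qquad\text{and}\qquad Ce^{\epsilon}\log^2n\le n. \tag{1}$$

### 3.1 Proposed Construction

Choose an odd integer $N\in[n/4,n/2]$, and set
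$$A=2^{m+1},\quad q=e^{-\rho},\quad v=\frac{e^{-\epsilon}}{16},\quad W=\lceil3\log n\rceil,\quad L=2\lceil\sqrt{vN}\rceil,\quad J=\Big\lfloor\frac N{16L}\Big\rfloor .$$
For $1\le j\le J$, the *window* of round $j$ is
$$I_j=\{i\in\mathbb Z:\ i\ge1,\ \ 2vj-2W\le i-1\le2vj\}.$$

States are words of lengths $1,\dots,N$. Position $jL+1$ is the $j$-th *fork*. It holds either one of $A$ symbols, called *lanes*, or the symbol $*$.

A word is *exposed* in round $j$ if its length is $jL+i$ with $i\in I_j$ and its $j$-th fork holds a lane. Its *mask* is obtained by replacing that lane with $*$ and appending $\#$. Each mask belongs to exactly $A$ exposed words.

**Definition 3** (Moving-window chain). The states are the words reachable from the word $0$ by the following transitions.

1. A word of length $jL$, with $1\le j\le J$, appends a uniformly random lane.
2. An exposed word moves to its mask with probability $q$.
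3. A mask moves to each of its $A$ exposed words with probability $q$. These are *back moves*.
4. A word of length $N$ moves to the word $0$ or the word $1$ with equal probability. These are *restarts*.
5. Any remaining probability is split equally between appending $0$ and appending $1$.

In words, the state records its own history. A trajectory that takes the wrong lane can correct it through a mask, at a cost of two time steps. An exposed word and its mask satisfy $G_{sym}\le\rho$.

### 3.2 Drift Analysis

Suppose the private trajectory reaches a fork while the sensitive state is exposed. The register is too small to hold the lane, and privacy limits what can be read from the current input.

**Lemma 1.** Consider an $(\epsilon,\rho)$-private mechanism with $m$ secret bits on the moving-window chain. Fix $T\le n-L$ and a history of inputs and outputs through time $T$ that has positive probability. Suppose that
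$$|X_T|=jL,\qquad|Y_T|=jL-\lambda,\qquad1\le j\le J,\qquad\lambda+1\in I_j.$$
Given this history, with probability at least $4v$, the sensitive trajectory visits no mask in the next $L$ steps and $Y_{T+\lambda+1}\ne X_{T+1}$.

A mechanism can avoid Lemma 1 by falling further behind. Exposing an entire round would prevent this, but would give the sensitive trajectory too many chances to lose time. We instead use a short window that advances by $2v$ per round. It pushes the lag ahead of it, and it is unlikely ever to overtake the lag.

**Theorem 1** (Solution to Problem 1). Assume (1). The moving-window chain is ergodic, its transition probabilities are at most $1/2$, and its out-degrees are at most $2^{m+1}+2$. For every initial distribution and every $(\epsilon,\rho)$-private mechanism with $m$ secret bits, with probability at least $1-3/n$,
$$h(Y_t,X_t)\ge\frac{\sqrt{ne^{-\epsilon}}}{400}\qquad\text{for at least }n/50\text{ times }t\le n .$$

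For example, take $m=0$ and any constant $\epsilon$. Then $\rho=\log\log n+O(1)$ already forces error $\Omega(\sqrt n)$ on a chain of out-degree at most $4$.

**Corollary 1.** Fix $\beta\in(0,2)$ and let $\gamma=\min\{1,2-\beta\}$. Let $n$ be large and $m\le\frac{\gamma}{2\beta}\log_2n$. Set $\rho=\gamma^{-1}\log(C2^m\log n)$ and $\epsilon=\beta\rho$. Then Theorem 1 applies, and its error bound is
$$\tfrac1{400}\sqrt n\,(C2^m\log n)^{-\beta/(2\gamma)} .$$
This is $n^{1/2-o(1)}$ when $m=o(\log n)$, and it is at least $n^{1/4-o(1)}$ throughout the stated range.

For $\beta<2$, subpolynomial worst-case error therefore requires $\Omega(\log n)$ secret bits. The next result shows that memory is the cause of the large error on these chains.

**Theorem 2** (Solution to Problem 2). Assume (1) and $\rho\le n/12$, and start the moving-window chain at the word $0$. There is a $(0,\rho)$-private mechanism with $m+1$ secret bits such that, on every trajectory of the chain and for all $t\le n$,
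$$h(Y_t,X_t)\le6\log n+9\qquad\text{and}\qquad G(Y_t,X_t)=O(\log n+\rho).$$

## 4 Sharpness of the Threshold

We next show that the condition $\beta<2$ in Corollary 1 cannot be replaced by $\beta<\beta_0$ for any $\beta_0>2$.

**Mechanism 1.** Suppose that $\beta=\epsilon/\rho>2$ and that $P_{ij}\le p<1$ whenever $i\ne j$. Set $\theta=p^{\beta/2-1}$ and $g=\sum_{k\ge0}\theta^kP^k$. Draw $Y_0=y$ with probability proportional to $p_0(y)g(y,x_0)$. For $t\ge1$, draw $Y_t=y$ with probability proportional to $P_{Y_{t-1}y}\,g(y,x_t)$.

**Theorem 3** (Solution to Problem 3, sufficiency). Under these assumptions, Mechanism 1 is $(\epsilon,\rho)$-private and uses no secret bits. For every $p_0$ and all integers $t,k\ge0$,
$$\mathbb P\big(h(Y_t,X_t)\ge k\big)\le\frac{\theta^k}{1-\theta},\qquad\mathbb E\,G(Y_t,X_t)\le\frac{\bar H\,\theta}{(1-\theta)^2},$$
where $\bar H$ is the largest entropy of a row of $P$.

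At and below the threshold, even unlimited memory does not give a uniform bound.

**Theorem 4** (Solution to Problem 3, necessity). Let $k$ be a sufficiently large integer, and let $n=4^{k-1}$, $\rho=k\log2$, and $\epsilon\le2\rho$. There is an ergodic chain with a fixed initial state, all of whose nonzero transition probabilities equal $1/2$, on which every $(\epsilon,\rho)$-private mechanism satisfies
$$\mathbb P\big(h(Y_n,X_n)\ge\log_2(4n)\big)\ge\frac1{130}.$$

## 5 Comparison with the Existing Mechanism

The mechanism of Benvenuti and Hale is based on permute-and-flip (McKenna and Sheldon, 2020). It scans the successors $y$ of $Y_{t-1}$ in random order and returns the first one it accepts. It accepts $y$ with probability $e^{-\beta\Delta(y)/2}$, where $\Delta(y)$ is the excess of $G(y,x_t)$ over its minimum among those successors. This rule can lose track of the chain even above the threshold.

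**Proposition 1** (Solution to Problem 4). For any $\beta>0$, choose $\alpha>0$ small enough that $\sigma:=\frac12(1-\alpha)^{\beta/2}>\alpha$. Consider the chain on $\mathbb Z_{n+1}$ that starts at $0$ and has $P_{ii}=\alpha$ and $P_{i,i+1}=1-\alpha$. The mechanism of Benvenuti and Hale satisfies $\mathbb E\,h(Y_n,X_n)\ge(\sigma-\alpha)n$.

The choice $\alpha=0.1$ works for every $\beta\le30$. When $\beta>2$, Mechanism 1 has expected error bounded independently of $n$ on the same chain.

## 6 Conclusion

We have shown that $\epsilon=2\rho$ is the exact threshold for uniformly bounded error in online feasible release, for chains with transition probabilities at most $1/2$. Above it no secret memory is needed. Below it, $o(\log n)$ secret bits leave worst-case error at least $n^{1/2-o(1)}$.

We have not determined whether the exponent $1/2$ is optimal, or the rate for bounded memory at $\beta=2$. Our lower bounds also do not cover the weaker privacy definition that compares only feasible inputs.

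## A Supporting Definitions and Lemmas

**Lemma 2.** Let $x,x'$ differ only at time $t$, with $G_{sym}(x_t,x_t')\le\rho$. Let $H$ be an event determined by the outputs before time $t$, with $\mathbb P_x(H)>0$. Every $(\epsilon,\rho)$-private mechanism satisfies $\mathbb P_x(E\mid H)\ge e^{-\epsilon}\,\mathbb P_{x'}(E\mid H)$ for all output events $E$.

*Proof.* Apply Definition 1 to $E\cap H$. Since the mechanism is online, $\mathbb P_x(H)=\mathbb P_{x'}(H)$. ∎

We now record properties of the moving-window chain. Condition (1) gives $n\ge C$ and $vN\ge(C/64)\log^2n$. Also $2vJ\le vN/(8L)\le L/32$. For large $C$ it follows that
$$\begin{gathered}(2W+1)Aq\le\tfrac12,\qquad(2W+1)Aq^2\le\tfrac v6,\qquad20W\le L\le3\sqrt{vN},\\ 1\le J\le\tfrac N{1000},\qquad2vJ+2<\tfrac L4 .\end{gathered}\tag{2}$$
Each $I_j$ is a nonempty set of at most $2W+1$ consecutive integers. All exposed words and masks of round $j$ have lengths strictly between $jL$ and $jL+L/4$.

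Call an integer $s$ *sealed* if $jL-L/2\le s\le jL$ for some $1\le j\le J+1$. The *displacement* of a path counts $-1$ for each back move and $+1$ for each other move. Modulo $N$, it equals the change in word length.

**Lemma 3.**

(a) If $s$ is sealed and $|w|\ge s$, then every path from $w$ retains the first $s$ letters of $w$ until it restarts.

(b) Every path has displacement at least $-1$.

(c) Start the chain at any state that is not a mask. Let $r_j$ count its back moves in round $j$ before the next restart. Then $\mathbb E\,e^{r_j}\le1+v$.

*Proof.* (a) Apart from restarts, only masking and back moves alter existing letters. In round $j$ they occur at lengths below $jL+L/4$ and affect only positions greater than $jL$. Any sealed $s$ that is at most such a length satisfies $s\le jL$.

(b) A back move that is not the first move of the path immediately follows a masking move.

(c) A back move in round $j$ requires entering a mask, which has probability at most $(2W+1)q$. It must then be the very next move, since otherwise the fork holds $*$ until the restart. That move has probability $Aq$, and it ends at a state that is not a mask. By the Markov property and (2), $\mathbb P(r_j\ge i)\le(v/6)^i$. Hence $\mathbb E\,e^{r_j}\le\sum_{i\ge0}(v/2)^i\le1+v$. ∎

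## B Omitted Proofs

### B.1 Proof of Lemma 1

Let $u=X_T$ and $t=T+\lambda+1$, and let $H$ be the given output history. Because the mechanism is online, conditioning on $H$ does not change the law of the future of $X$.

With probability $(1-q)^{|I_j|}\ge1/2$, the chain visits no mask in the next $L$ steps. Given this, it appends a uniform lane $b$ followed by independent fair bits $z_1,z_2,\dots$. Fix these bits. Let $x^b$ be the resulting input, continued arbitrarily after time $t$. Then $x^b_t=ubz_1\cdots z_\lambda$ is exposed. Its mask
$$w=u\,{*}\,z_1\cdots z_\lambda\#$$
does not depend on $b$. Let $\tilde x^b$ be $x^b$ with its entry at time $t$ replaced by $w$.

Consider the event $E_b=\{Y_t=ub\}$. Since $|Y_T|=jL-\lambda$ and $\lambda<L/4$, the next $\lambda$ output moves can only append bits. Thus $E_b$ forces $Y_{T+1},\dots,Y_{t-1}$ to be successive prefixes of $u$. Together with $H$, this fixes an output history $y_{<t}$ that is the same for every $b$.

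Write $\kappa_t(y\mid\cdot)$ for the output marginal of the kernel in Definition 2. Summing over the possible register contents gives
$$\sum_b\mathbb P_{\tilde x^b}(E_b\mid H)\le\sum_{\xi\in\{0,1\}^m}\ \sum_b\kappa_t(ub\mid y_{<t},\xi,w)\le2^m=\frac A2 .$$
By Lemma 2,
$$\frac1A\sum_b\mathbb P_{x^b}(E_b^c\mid H)\ge\frac{e^{-\epsilon}}A\sum_b\mathbb P_{\tilde x^b}(E_b^c\mid H)\ge\frac{e^{-\epsilon}}2 .$$
Since $X_{T+1}=ub$, the event in the lemma has probability at least $e^{-\epsilon}/4=4v$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Every state can reach the word $0$ through a restart, so the chain is irreducible. It has closed walks of lengths $2$ and $N$, and $N$ is odd, so it is aperiodic. The bounds on probabilities and degrees follow from Definition 3 and (2). For convenience, continue $X$ beyond time $n$.

**Step 1: timing.** Let $T_0$ be the first time at which $|X_t|=1$. For $1\le j\le J+1$, let $T_j$ be the first later time at which $|X_t|=jL$.

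From any state, let $R$ be the number of back moves before the next restart. Lemma 3(c) gives $\mathbb E\,e^R\le e(1+v)^J$, where the factor $e$ allows for starting at a mask. Hence
$$\mathbb P(R>N/64)\le e^{1+J-N/64}\le\frac1{2n}.$$
Each back move costs two time steps, and $(J+1)L\le N/8$. Applying the bound at times $0$ and $T_0$ shows that, with probability at least $1-1/n$,
$$T_0\le3N/2\qquad\text{and}\qquad T_{J+1}\le T_0+N/6. \tag{3}$$
All events below are restricted to $T_0\le3N/2$ and to times $t\in[T_0,T_0+N/4]$. These times are at most $n$, and $X$ does not restart between them.

**Step 2: two ways to have large error.** Let $\ell_{T_0}\in(-N/2,N/2)$ be congruent to $|Y_{T_0}|$ modulo $N$. Define $\ell_t$ by adding the displacement of $Y$ since $T_0$. By Lemma 3(b),
$$-N/2-1<\ell_t<3N/4.$$
Once $\ell_t\ge1$, we have $\ell_t=|Y_t|$, and $Y$ does not restart in the remaining times under consideration.

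Define the *lag* $\lambda_t=|X_t|-\ell_t$, so that $\lambda_t<N-1$. A path from $Y_t$ to $X_t$ has displacement at least $-1$ and congruent to $\lambda_t$ modulo $N$. Therefore
$$h(Y_t,X_t)\ge\lambda_t. \tag{4}$$

Say that $Y$ is *lost* at time $t$ if $Y_t$ and $X_t$ differ within their first $s$ letters for some sealed $s\le\min\{\ell_t,|X_t|\}$. By Lemma 3(a), $Y$ then remains lost, and every path from $Y_t$ to $X_t$ must restart. Hence
$$h(Y_t,X_t)\ge N/4\qquad\text{whenever }Y\text{ is lost}. \tag{5}$$

**Step 3: the output cannot run ahead.** The last $L/2$ moves of $X$ up to time $T_j$ append fresh fair bits, and the lag cannot decrease during them. If $\lambda_{T_j}<0$, then the lag was negative throughout those moves. In that case $Y$ fixed its letter at each of these $L/2$ positions before $X$ drew the corresponding bit. Unless all of these guesses are correct, $Y$ is lost at $T_j$.

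Since $(J+1)2^{-L/2}\le1/n$, a union bound shows that, outside an event of probability $1/n$,
$$\text{for every }1\le j\le J+1,\quad\lambda_{T_j}\ge0\ \text{ or }\ Y\text{ is lost at }T_j. \tag{6}$$

**Step 4: the window cannot overtake the lag.** Let $U_j=vj-\lambda_{T_j}/2$. Let $r_j$ and $r'_j$ count the back moves of $X$ and $Y$ during $(T_j,T_{j+1}]$. Then
$$U_{j+1}=U_j+v+r_j-r'_j .$$
Let $B_j$ be the event that all of the following hold:

- $T_0\le3N/2$ and $T_j\le T_0+N/6$;
- for $1\le i\le j$, we have $\lambda_{T_i}\ge0$ and $Y$ is not lost at $T_i$;
- for $1\le i<j$, we have $U_i\le W$.

Set $Z_j=e^{U_j}$ on $B_j$ and $Z_j=0$ otherwise. Then $Z_1\le e^v\le2$. For $j\le J$, let $\mathcal F_j$ be the history of inputs and outputs through $T_j$. There are three cases.

*Case 1: $B_j$ fails, or $U_j>W$.* Then $Z_{j+1}=0$.

*Case 2: $B_j$ holds and $U_j<0$.* Lemma 3(c) gives $\mathbb E[Z_{j+1}\mid\mathcal F_j]\le e^v(1+v)\le2$.

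*Case 3: $B_j$ holds and $0\le U_j\le W$.* Then $\lambda:=\lambda_{T_j}$ satisfies $\lambda+1\in I_j$. Also $T_j+L\le T_0+N/4\le n$. Let $F$ be the event of Lemma 1, which has conditional probability at least $4v$. On $F$ we have $r_j=0$ and $T_{j+1}=T_j+L$.

Suppose that $F$ occurs and $r'_j=0$. Then $|Y_{T_{j+1}}|=(j+1)L-\lambda\ge jL+L/2$. The first $jL+1$ letters of this word are those of $Y_{T_j+\lambda+1}$, except that the lane may have become $*$. In either case they differ from $X_{T_j+1}$, which is a prefix of $X_{T_{j+1}}$. So $Y$ is lost and $Z_{j+1}=0$.

It follows that $Z_{j+1}\le Z_je^{v-1}$ on $F$. We always have $Z_{j+1}\le Z_je^{v+r_j}$. Therefore
$$\mathbb E[Z_{j+1}\mid\mathcal F_j]\le Z_je^v\big(1+v-4v(1-e^{-1})\big)\le Z_je^v(1-v)\le Z_j .$$

The three cases give $\mathbb EZ_j\le2j$. By Markov's inequality,
$$\mathbb P\big(B_j\text{ holds and }U_j>W\text{ for some }j\le J+1\big)\le\sum_{j=1}^{J+1}2je^{-W}\le\frac1n. \tag{7}$$

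**Step 5: conclusion.** With probability at least $1-3/n$, both (3) and (6) hold and the event in (7) does not. Assume this, and let $t\in[T_0+N/6,\,T_0+N/4]$. This interval contains at least $N/12-1\ge n/50$ integers.

If $Y$ is lost at some $T_j$, then (5) gives the required bound. Otherwise, induction on $j$ shows that every $B_j$ holds and that $U_{J+1}\le W$. After $T_{J+1}$ the chain $X$ only appends bits, so the lag cannot decrease. By (4), (2), and (1),
$$h(Y_t,X_t)\ge2v(J+1)-2W\ge\frac{vN}{8L}-2W\ge\frac{\sqrt{ne^{-\epsilon}}}{192}-2W\ge\frac{\sqrt{ne^{-\epsilon}}}{400}.$$
This proves Theorem 1.

For Corollary 1, we have $\min\{e^\rho,e^{2\rho-\epsilon}\}=e^{\gamma\rho}=C2^m\log n$. We also have $e^\epsilon=(C2^m\log n)^{\beta/\gamma}\le n^{1/2+o(1)}$. Thus (1) holds for large $n$, and substitution gives the stated bound. ∎

### B.3 Proof of Theorem 2

**Privacy.** Define the *view* $\bar x$ of a state $x$ to be its mask if $x$ is exposed, and $x$ itself otherwise. The mechanism will read only views.

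Suppose that $x\ne x'$ and $G_{sym}(x,x')\le\rho$. The two shortest paths between them form a closed walk of weight at most $2\rho<N\log2$. This walk has fewer than $N$ moves, so it contains a back move. A back move has weight $\rho$, so it makes up the whole of one of the two paths. Hence $x$ and $x'$ have the same view. Adjacent inputs therefore produce identical outputs.

**The mechanism.** The register holds one lane, which takes $m+1$ bits. A *gate* is an exposed word of length $a_j=jL+\min I_j$. Set $Y_0=0$. At time $t\ge1$, let $y=Y_{t-1}$, and let $d\in(-N/2,N/2)$ be congruent to $|\bar x_t|-|y|$ modulo $N$.

1. If the last fork of $\bar x_t$ holds a lane, store that lane.
2. Suppose that $y$ is a gate or the mask of a gate. If $d<2W+3$, or if $\bar x_t$ cannot be reached from $y$ in $d$ moves, then *wait*. Waiting moves a gate to its mask, and moves a mask to the gate with the stored lane.
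3. If not waiting, *advance*. At a fork, append the stored lane. Elsewhere, make the forward move that produces the next letter of $\bar x_t$. If the input has already restarted, append zeros up to length $N$ and then restart with the input's first letter.

If a rule is undefined on an infeasible input, make a fixed feasible move.

**The lag.** Here the lag is the difference between the displacements of $X$ and $Y$ since time $0$, which is even. We show by induction that it lies in $[0,2W+5]$. In particular it is less than $L/2$, so $Y$ leaves each gate before $X$ reaches the next fork.

Suppose that $d\ge2W+3$ in rule 2. Then $X$ is beyond all exposed words and masks of the round, and its fork letter is final. If that letter is a lane, it is now stored. After at most two further waits, $Y$ advances along the final word of $X$.

The lag decreases only when $X$ makes a back move. After such a move in round $j$, we have $|X_t|\ge a_j$ and $|Y_t|\le a_j+1$. The lag is then at least $-1$, and by parity it is nonnegative.

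The lag increases only through waiting. There are two cases at each gate.

- Some test in rule 2 has $d<2W+3$. At the last such test, $|X_t|\le a_j+2W+3$. At most two more waits follow, so the lag stays at most $2W+5$.
- The first test has $d\ge2W+3$. Then $Y$ waits only if it chose the wrong lane. If $\min I_j=1$, the final fork letter was already visible when $Y$ chose, so this cannot happen. If $\min I_j>1$, the original lane was stored when $X$ chose it, so a wrong lane implies that $X$ made a back move in this round. That move lowered the lag by $2$, and the two waits raise it by $2$.

**The error.** A path from $Y_t$ to $X_t$ can follow the word of $X_t$, using at most one back move at the current gate to select the right lane. Thus $h(Y_t,X_t)\le2W+7\le6\log n+9$.

This path has $O(1)$ fork, masking, and back moves, each of weight at most $\rho$ by (2). Its other moves have probability at least $1/4$. This gives the bound on $G$. ∎

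### B.4 Proof of Theorem 3

By irreducibility, $g$ has positive entries. It satisfies $g=I+\theta gP$ and $gP=Pg$. For a transition $i\to j$ with $i\ne j$,
$$g(y,j)\ge\theta\,g(y,i)P_{ij}\ge g(y,i)P_{ij}^{\beta/2}.$$
Multiplying along a shortest path gives $g(y,x')\ge e^{-\beta G(x,x')/2}g(y,x)$.

Changing $x_t$ to $x'_t$ therefore changes each sampling weight, and also their sum, by a factor of at most $e^{\beta G_{sym}(x_t,x'_t)/2}$. Taking the product over $t$, the likelihood ratio for adjacent inputs is at most $e^{\beta\rho}=e^\epsilon$.

Let $p_t=p_0P^t$. We claim that
$$\mathbb P(Y_t=y,\ X_t=x)\le p_t(y)\,g(y,x). \tag{8}$$
At $t=0$ the left side is $p_0(x)p_0(y)g(y,x)/(p_0g)(x)$, and $(p_0g)(x)\ge p_0(x)$. If (8) holds at time $t$, then
$$\mathbb P(Y_t=y,\ X_{t+1}=x)\le p_t(y)(gP)(y,x)=p_t(y)(Pg)(y,x).$$
Multiply by the probability $P_{yy'}g(y',x)/(Pg)(y,x)$ of choosing $Y_{t+1}=y'$, and sum over $y$. This gives (8) at time $t+1$.

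By (8), every nonnegative function $f$ satisfies
$$\mathbb Ef(Y_t,X_t)\le\sum_{i\ge0}\theta^i\,\mathbb Ef(X_t,X_{t+i}).$$
The two bounds follow because $h(X_t,X_{t+i})\le i$ and $\mathbb E\,G(X_t,X_{t+i})\le i\bar H$. ∎

### B.5 Proof of Theorem 4

**The chain.** A gadget has a hub $o$ and further states $a_0,a_1,c_2,\dots,c_{2k-1}$, with edges
$$o\to a_0,\qquad o\to a_1,\qquad a_0\to c_2,\qquad a_1\to c_2,\qquad c_2\to c_3\to\dots\to c_{2k-1}\to o .$$
Call $c_{2k-1}\to o$ the *closing edge*. Every state other than $o$ also has an *exit* to the hub of its own new gadget. Continue for $n$ generations, and send the exits of the last generation to the first hub. That hub is the initial state.

Give every edge probability $1/2$. The chain is irreducible and has closed walks of lengths $2n$ and $2n+1$, so it is ergodic. In each gadget, $G_{sym}(a_i,c_{k+1})\le k\log2=\rho$.

**A forced mistake.** The *shape* of $X$ records, at every step from a non-hub state, whether the exit was taken. Given the shape, the choices between $a_0$ and $a_1$ are independent and fair.

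The excursions of $X$ from hub to hub have independent and identically distributed lengths, with mean at most $3$ and uniformly bounded variance. Each has length $2$ with probability $1/2$. Apply Chebyshev's inequality to the first $\lfloor0.3n\rfloor$ excursions. With probability $1-O(1/n)$, at least $n/8$ excursions of length $2$ end by time $n$.

The probability of using a closing edge by time $n$ is at most $(n/2)2^{1-2k}=1/4$. For large $k$, the shape therefore has $n/8$ such excursions and no closing edge with probability at least $1/2$. Fix such a shape.

Let $t$ be the middle time of one of these excursions, and condition on the earlier inputs and outputs. On input $c_{k+1}$ at time $t$, the probabilities of $Y_t\ne a_0$ and $Y_t\ne a_1$ sum to at least $1$. By Lemma 2, the conditional probability of $Y_t\ne X_t$ is at least $e^{-\epsilon}/2\ge1/(8n)$. Hence a mistake occurs at one of these times with probability at least $1-e^{-1/64}\ge1/65$.

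**Its cost.** Define the level of a state as its distance in transitions from the initial state. Closing edges and last-generation exits lower the level by at least $2k-1$. All other edges raise it by $1$. For our shape, $X_s$ has level $s$ for all $s\le n$.

Suppose that a mistake occurs at time $t$. Follow $Y_0,\dots,Y_n$ and then a shortest path to $X_n$. This walk must use the exit $X_t\to X_{t+1}$, which is the only entrance to the subtree containing $X_n$. If all of its edges raised the level, it would visit $X_t$ at time $t$, contrary to $Y_t\ne X_t$.

The walk therefore has at least $n+2k$ edges. So $h(Y_n,X_n)\ge2k=\log_2(4n)$ with probability at least $1/130$. ∎

### B.6 Proof of Proposition 1

From state $y$, the candidates are $y$ and $y+1$. If $X_t=y$, then staying is the best candidate and is chosen with probability at least $1/2\ge\sigma$. Otherwise $\Delta(y)=-\log(1-\alpha)$. Staying is then chosen exactly when it is scanned first and accepted, which has probability $\sigma$.

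Neither trajectory wraps around the cycle by time $n$. Viewing states as integers, we get $\mathbb EY_n\le(1-\sigma)n$ and $\mathbb EX_n=(1-\alpha)n$. The result follows from $h(Y_n,X_n)\ge X_n-Y_n$. ∎
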